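# A Direct Proof of the BrownBoost Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's main theorem on BrownBoost states that, if the algorithm halts, its training error is exactly $1-\operatorname{erf}(\sqrt c)$. We obtain this formula by a single integration. Written in terms of the shifted margins of the examples, the differential equation that defines BrownBoost has separated variables and is the same on every iteration. Its integral over the whole run is the theorem.

The same form of the equation shows that each step exists and is unique, without a Lipschitz estimate. Differentiating it gives a short proof of Freund's bound on the number of iterations. After a change of one parameter, that bound improves by a factor of $\ln(1/\epsilon)$.

**Keywords:** boosting, BrownBoost, boost by majority, separation of variables

## 1. Introduction

BrownBoost (Freund, 2001) is an adaptive form of the boost by majority algorithm (Freund, 1995). It starts with a time budget $c$. On each iteration a differential equation determines both the coefficient of the new weak hypothesis and the time spent. The main theorem about the algorithm (Freund, 2001, Theorem 2) says that when the budget runs out, the training error depends on $c$ alone.

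The original argument has three stages. First, the equation for the time $t$ as a function of the coefficient $\alpha$ is shown to have a continuously differentiable solution. This uses a covariance formula, a truncation of the equation, and the Lipschitz existence theorem. Second, the solution is shown to be invertible, so that $\alpha$ becomes a function of $t$. Third, a potential suggested by Brownian motion is assigned to each example and differentiated with respect to $t$ through the inverse function, and the derivatives are found to cancel.

Later treatments define the step by requiring that a related potential stay constant (Freund, 2009; Schapire & Freund, 2012, Chapter 14). Invariance then holds by definition, but for the algorithm defined by the differential equation it still has to be proved. We know of no earlier proof for that algorithm simpler than Freund's.

In this paper we integrate the equation directly. The inversion disappears, and there is no potential to propose and verify. The existence of the solution is not used in the proof and instead follows from the same calculation.

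The quantity that the integration shows to be conserved is Freund's average potential, and he already uses its level sets to compute the step numerically (Freund, 2001, Section 7.2). Our contribution is a shorter route to this invariant and its consequences. Two ingredients also have counterparts in online learning. Equation (2) below is an infinitesimal form of the Blackwell condition (Cesa-Bianchi & Lugosi, 2006, Chapter 2). Finding a time increment from the monotonicity of a potential, as we do in Appendix A, also appears in the work of Freund, Harvey, Portella, Qi, and Wang (2026).

Section 2 explains the idea and Section 3 fixes notation. Section 4 states the algorithm and contains the entire proof of the main theorem. Section 5 treats the number of iterations, and Section 6 concludes. Our four results are numbered like their counterparts in Freund (2001), none of which we assume.

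## 2. Derivation

This section is informal, and the proofs do not depend on it.

Think of example $j$ as a particle whose position $z_j$ is its margin plus the remaining time. Its weight is $e^{-z_j^2/c}$. The weak hypothesis pushes each particle at its own speed, while the clock pulls all of them back at a common speed. BrownBoost sets this common speed equal to the weighted average of the pushes. The weighted displacements therefore add up to zero:

$$e^{-z_1^2/c}\,dz_1+\cdots+e^{-z_m^2/c}\,dz_m=0 .$$

This relation does not mention the weak hypothesis or the iteration. Each term involves one variable, so its integral depends only on where that particle starts and ends. Every particle starts at $c$ and ends at its final margin. The error function enters as the integral of the weight.

## 3. Preliminaries

The training set is $(x_1,y_1),\dots,(x_m,y_m)$, with labels $y_j\in\{-1,+1\}$. Hypotheses take values in $[-1,1]$, and the *training error* of a hypothesis $p$ is $\frac1m\sum_j|y_j-p(x_j)|$.

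For $c>0$ put¹

$$w(z)=e^{-z^2/c},\qquad \kappa=\frac{2}{\sqrt{\pi c}},\qquad F(z)=\operatorname{erf}\left(\frac z{\sqrt c}\right)=\kappa\int_0^z w(x)\,dx .$$

The function $F$ is odd and strictly increasing, and $|F|<1$.

## 4. The algorithm and its error

Figure 1 gives BrownBoost.

---

**Parameters:** $c>0$ and $\nu>0$.

Set $H_1=0$ and $s_1=c$. **For** $i=1,2,\dots$

1. Put $v_j=y_jH_i(x_j)+s_i$.
2. Obtain $h_i$ from the weak learner, using the distribution proportional to $w(v_j)$. Put $u_j=y_jh_i(x_j)$, and let $\gamma_i>0$ be the mean of $u_j$ under this distribution.
3. Starting from $t(0)=0$, follow the solution of
$$t'(\alpha)=\gamma(\alpha):=\frac{\sum_j w(z_j)\,u_j}{\sum_j w(z_j)},\qquad z_j=v_j+\alpha u_j-t(\alpha),\tag{1}$$
until $\gamma(\alpha)\le\nu$ or $t(\alpha)=s_i$. Call the point reached $(\alpha_i,t_i)$.
4. Put $H_{i+1}=H_i+\alpha_ih_i$ and $s_{i+1}=s_i-t_i$.

**Exit** when $s_{i+1}\le0$, and output $p(x)=F(H(x))$, where $H=H_{i+1}$.

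---

*Figure 1.* BrownBoost (Freund, 2001).

The first result says that step 3 can always be carried out.

**Lemma 1.** *For any real $v_1,\dots,v_m,u_1,\dots,u_m$, Eq. (1) has exactly one solution $t:\mathbb R\to\mathbb R$ with $t(0)=0$. This solution is smooth, and step 3 stops at some $\alpha_i\le s_i/\nu$.*

**Proof:** See Appendix A. □

The main theorem follows. Its proof does not use the lemma.

**Theorem 2.** *If BrownBoost exits its loop, then*

$$\frac1m\sum_{j=1}^m|y_j-p(x_j)|=1-\operatorname{erf}(\sqrt c).$$

**Proof:** Since $z_j'=u_j-t'$, clearing the denominator in (1) gives

$$\sum_j w(z_j)\,z_j'=0.\tag{2}$$

Iteration $i$ moves $z_j$ from $y_jH_i(x_j)+s_i$ to $y_jH_{i+1}(x_j)+s_{i+1}$. As $t_i\le s_i$, the remaining time at exit is $0$. So the whole run moves $z_j$ from $c$ to $y_jH(x_j)$, and integrating (2) over the run gives

$$0=\kappa\sum_j\int_c^{y_jH(x_j)}w(z)\,dz=\sum_j\Bigl(y_jp(x_j)-\operatorname{erf}(\sqrt c)\Bigr),$$

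because $F$ is odd. Finally, $y_jp(x_j)=1-|y_j-p(x_j)|$, because $|p|\le1$. □

The proof never divides by $\gamma$. It therefore remains valid if a step continues through points where $\gamma$ vanishes or changes sign, as long as the run ends with no time remaining. It also allows unbounded weak hypotheses.

An example misclassified by $\operatorname{sign}H$ has $|y_j-p(x_j)|\ge1$. Hence the thresholded rule errs on at most a fraction $1-\operatorname{erf}(\sqrt c)$ of the training set.

## 5. The boosting property

Theorem 2 does not say when the loop ends. To bound the number of iterations, Freund lets the clock jump forward when the average weight

$$\bar w(\alpha)=\frac1m\sum_jw(z_j(\alpha))$$

is very small. Figure 2 gives this variant.²

---

**Parameters:** $\theta>0$ and $A>0$.

1. Let $(\alpha^*,t^*)$ be the point found by step 3 of figure 1.
2. If $t^*<\gamma_i^2/A$ and some $\alpha^\circ\in[0,\alpha^*]$ has $\bar w(\alpha^\circ)\le\theta$, make a *jump*: put
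$$\alpha_i=\alpha^\circ,\qquad t_i=\min\{s_i,\ t(\alpha^\circ)+\gamma_i^2/A\}.$$
3. Otherwise put $(\alpha_i,t_i)=(\alpha^*,t^*)$.

---

*Figure 2.* Freund's replacement for step 3, with $A$ left as a parameter.

**Theorem 3.** *Let $0<\epsilon<1/10$. Run the variant of figure 2 with $\operatorname{erf}(\sqrt c)=1-\epsilon$, $\theta=(\epsilon/c)^2$ and any $A\ge51$. The loop exits no later than the first iteration $n$ for which*

$$\sum_{i=1}^n(\gamma_i^2-\nu^2)\ge Ac,$$

*and the training error at exit is at most $2\epsilon$.*

**Proof:** See Appendix B. □

Freund's statement is the case $A=32\sqrt{c\ln(2/\theta)}$. This value exceeds $51$, since $c>1$ and $\theta<1/100$. It leads to a number of iterations quadratic in $\ln(1/\epsilon)$. A constant $A$ gives a linear bound.

**Corollary 4.** *If $\gamma_i\ge\gamma_0>\nu$ for every $i$, then the variant with $A=51$ reaches training error at most $2\epsilon$ within*

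$$\left\lceil\frac{51\ln(1/\epsilon)}{\gamma_0^2-\nu^2}\right\rceil$$

*iterations.*

**Proof:** We have $\epsilon=\frac2{\sqrt\pi}\int_0^\infty e^{-(\sqrt c+x)^2}dx\le e^{-c}$, so $c\le\ln(1/\epsilon)$. Now apply Theorem 3. □

## 6. Conclusions and future work

The analysis of BrownBoost rests on Eq. (2). Its integral gives the training error and the existence of the step, and its derivative gives the progress made on each iteration.

We have assumed throughout that the step is computed exactly. By Appendix A, $t(\alpha)$ is the root of a monotone function of one variable and can be found by bisection. It would be useful to turn this into a sharp bound on the cost of a whole step.

## Appendix

### A. Proof of Lemma 1

Let $G(\alpha,t)=\sum_jF(v_j+\alpha u_j-t)$. For any differentiable function $t(\alpha)$, the derivative of $G(\alpha,t(\alpha))$ is $\kappa$ times the left side of (2). So such a function, with $t(0)=0$, solves (1) if and only if

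$$G(\alpha,t(\alpha))=G(0,0)\quad\text{for all }\alpha.\tag{3}$$

We have $\partial G/\partial t<0$ everywhere. With $U=\max_j|u_j|$, the monotonicity of $F$ gives

$$G(\alpha,U|\alpha|)\le G(0,0)\le G(\alpha,-U|\alpha|).$$

Hence (3) has exactly one root $t(\alpha)$ for each $\alpha$, and $t(0)=0$. As $G$ is smooth and $\partial G/\partial t\ne0$, the implicit function theorem shows that the root is smooth in $\alpha$.

If $\gamma>\nu$ on all of $[0,s_i/\nu]$, then $t(s_i/\nu)>s_i$. So one of the two stopping conditions is met in that interval. □

### B. Proof of Theorem 3

*Constants.* Since $\operatorname{erf}\sqrt{4/3}=0.897\ldots<1-\epsilon$, we have $c>4/3$, and so $\kappa<0.98$. Also

$$\epsilon\ge\int_{\sqrt c}^{\sqrt c+1}e^{-x^2}dx\ge e^{-4c},\qquad\text{so}\qquad \frac1\theta\le c^2e^{8c}\le e^{10c}.$$

*Termination.* We show that an iteration which does not exit has

$$t_i\ge(\gamma_i^2-\nu^2)/A.\tag{4}$$

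This suffices, because $t_1+\dots+t_n<c$ if iteration $n$ does not exit.

Inequality (4) is immediate if there is a jump, if $t^*\ge\gamma_i^2/A$, or if $\gamma_i\le\nu$. In the remaining case $t_i=t^*$ and $\gamma(\alpha^*)=\nu$, and on all of $[0,\alpha^*]$ we have $\bar w>\theta$ and $\gamma\ge\nu$.

Let $E$ denote the mean over $j$ with weights proportional to $w(z_j)$. Differentiating (2), with $w'(z)=-2zw(z)/c$ and $z_j''=-\gamma'$, gives

$$\gamma'=-\frac2c\,E\bigl[z\,(z')^2\bigr]\ge-\frac8c\,E|z|,$$

since $|z_j'|=|u_j-\gamma|\le2$. Jensen's inequality for the convex function $e^{x^2/c}=1/w(x)$ gives

$$e^{(E|z|)^2/c}\le E\left[\frac1{w(z)}\right]=\frac1{\bar w}\le e^{10c}.$$

Thus $E|z|\le\sqrt{10}\,c$, and $\gamma'\ge-8\sqrt{10}\ge-A/2$. Multiplying by $2\gamma=2t'>0$ gives $(\gamma^2)'\ge-At'$. Integrating over $[0,\alpha^*]$ gives (4).

*Error.* The mean $\frac1m\sum_jF(z_j)$ starts at $F(c)=1-\epsilon$. As in Theorem 2, it ends at one minus the training error. By (2) it changes only at jumps.

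A jump subtracts the same amount $\tau=t_i-t(\alpha^\circ)\in[0,1/A]$ from every $z_j$, at a point where $\bar w\le\theta$. From $z^2\le2(z-x)^2+2x^2$ we get $w(z-x)\le e^{x^2/c}\sqrt{w(z)}$. By concavity of the square root, the jump lowers the mean by

$$\kappa\int_0^\tau\frac1m\sum_jw(z_j-x)\,dx\ \le\ \kappa\,e^{\tau^2/c}\,\tau\sqrt\theta\ \le\ \frac{\tau\epsilon}{c}.$$

The last step uses $0.98\,e^{1/51^2}<1$. The amounts $\tau$ sum to at most $c$, so the total decrease is at most $\epsilon$. The training error is therefore at most $2\epsilon$. □

## Notes

1. We use the standard normalization of erf, with constant $2/\sqrt\pi$. The constant appears as $2/\pi$ in Freund (2001). The proof of Theorem 2 works with either.
2. Figure 2 makes three points of the original description explicit. The threshold $\theta$ applies to the average weight, as in Freund's proof, although his figure shows the sum. The ordinary step is kept when no point of small weight exists. A final jump is cut off at $s_i$, which does not change the output.
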